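\documentclass[11pt, reqno]{amsart}

\usepackage[a4paper,top=30mm,bottom=30mm,left=32mm,right=32mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amsfonts, amssymb, mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[unicode=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\def\d{\mathrm{d}}
\def\eps{\varepsilon}
\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\L{\mathrm{L}}
\def\OO{\Omega\times\Omega}
\def\dd{\overline\nabla}
\def\G{\mathcal{G}}
\def\E{\mathcal{E}}
\def\D{\mathcal{D}}
\def\Ebar{\overline{\mathcal{E}}}
\def\ZN{\mathcal{Z}^N}
\def\GG{\mathbb{G}}
\def\mm{\mathfrak{m}}
\def\mLip{m_{\mathrm{Lip}}}
\def\Norm#1{\left\|#1\right\|}
\def\avg#1{\langle\varphi\rangle_{#1}}

\title[Sharp thresholds for optimal dense networks]{Sharp thresholds for the dense graph limit \\ of optimal transportation networks \\ with Euclidean edge lengths}
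\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the Hu--Cai model of biological transportation networks with metabolic exponent $\gamma>1$, when the $N$ vertices form a dyadic grid in the $d$-dimensional cube and the edge lengths are Euclidean.
For uniformly connected graphs converging in $L^1$ to a $0$--$1$ graphon, Alves and Haskovec proved Mosco convergence of the energies.
We show that minimal energies and minimizers converge for all such graphs and all square-integrable sources if and only if $\kappa:=\frac{\gamma+1}{d(\gamma-1)}<1$.
For $\kappa\ge1$ the $\Gamma$-limit can overestimate the optimal cost by an arbitrary factor.
We determine how many edges not accounted for by the graphon are needed for this: more than order $N$ if $\kappa=1$, order $N^{2-\kappa}$ if $1<\kappa<2$, order $(\log N)^{2d}$ if $\kappa=2$, and a single edge if $\kappa>2$.
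For a fixed graphon and source, the possible limits of the minimal energy fill exactly the Lavrentiev gap of a nonlocal $p$-energy.
\end{abstract}

\maketitle
\thispagestyle{empty}

\section{Introduction}

In this paper we determine when the dense graph limit of Alves and Haskovec~\cite{AH2} describes the optimal networks, in the case where edge lengths are distances between grid points.
The underlying model is due to Hu and Cai~\cite{HC}.
Its data are a graph $\GG^N$ on $N$ vertices with adjacency matrix $W^N$, edge lengths $\L^N_{ij}>0$, and sources $S^N_i$ with zero sum.
In the scaling of~\cite{AH2}, symmetric conductivities $B_{ij}\ge0$ determine pressures $u_i$ through the Kirchhoff law
\begin{equation}\label{eq:K}
   \frac1{N^2}\sum_{j=1}^N W^N_{ij}B_{ij}(u_i-u_j)=S_i^N,\qquad i=1,\dots,N.
\end{equation}
An optimal network minimizes the sum of pumping and metabolic costs,
\begin{equation}\label{eq:F}
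   F^N[B]:=\frac1{2N^2}\sum_{i,j=1}^N W^N_{ij}\Big(B_{ij}(u_j-u_i)^2+\frac1\gamma B_{ij}^\gamma(\L^N_{ij})^{\gamma+1}\Big),
\end{equation}
which is understood to be infinite if \eqref{eq:K} has no solution.

The graphon limit of \eqref{eq:K}--\eqref{eq:F} was first obtained in~\cite{AH1}, together with convergence of minimizers, under hypotheses that include a lower bound $B_{ij}\ge r>0$.
In~\cite{AH2} this bound is removed. There the energies are shown to converge in the sense of Mosco to a continuum functional $\G$ for every $\gamma\ge1$, provided that the graphs are uniformly connected and converge in $L^1$, and that the lengths are bounded and converge in $L^1$.
It is natural to ask whether the same hypotheses give
\begin{equation}\label{eq:question}
   \min F^N\to\inf\G .
\end{equation}
The difficulty is that the factor $(\L^N_{ij})^{\gamma+1}$ makes large conductivities cheap on short edges. Short edges occur in every dense graph whose vertices lie in a bounded region of space.

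We answer this question for $\gamma>1$ and vertices on a dyadic grid in $[0,1)^d$. The answer depends on
\begin{equation}\label{eq:kappa}
   \kappa:=\frac{\gamma+1}{d(\gamma-1)}.
\end{equation}
If $\kappa<1$, then \eqref{eq:question} holds and the minimizers converge.
If $\kappa\ge1$, then for every nonzero source there are graphs satisfying the hypotheses of~\cite{AH2} for which \eqref{eq:question} fails by any prescribed factor.
In this range, no choice of topology can make the $\Gamma$-convergence of~\cite{AH2} equicoercive without further hypotheses.

Our main contribution is the exact size of the perturbation that causes the failure.
We call an edge \emph{spurious} if the limiting graphon does not account for it; see Section~\ref{sec:main}.
The hypotheses of~\cite{AH2} allow $o(N^2)$ such edges.
Theorems~\ref{thm:conv} and~\ref{thm:counter} characterize the bounds on their number that guarantee \eqref{eq:question}:
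\[
\begin{array}{c|c|c}
   \mbox{range of }\kappa & \mbox{range of $\gamma$ for }d=2 & \mbox{bounds that guarantee convergence}\\ \hline
   \kappa<1 & \gamma>3 & \mbox{all}\\
   \kappa=1 & \gamma=3 & O(N)\\
   1<\kappa<2 & 5/3<\gamma<3 & o(N^{2-\kappa})\\
   \kappa=2 & \gamma=5/3 & o\big((\log N)^{2d}\big)\\
   \kappa>2 & 1<\gamma<5/3 & \mbox{zero for large }N
\end{array}
\]
Theorem~\ref{thm:range} then identifies all limits of $\min F^N$ that are compatible with a given graphon. It also gives the threshold $\gamma=(d+2)/d$ for dyadic step graphons.

The proofs start by eliminating the conductivities from the dual formulation of~\cite{AH2}.
This leaves a nonlocal $p$-energy for the pressure, with $p=2\gamma/(\gamma-1)$ and a kernel proportional to $|x-y|^{-\kappa d}$ on the support of the graphon.
On a fixed finite graph, the corresponding $p$-Laplace characterization of the minimizer can be found in~\cite[Theorem~1]{AHN}.
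For convergence, we discretize the pressure by cell medians and, if $\kappa>1$, cut it off near the spurious edges.
For the counterexamples, we interlace two cliques in space so that a few short edges between them carry a macroscopic flux at bounded cost.

Several ideas come from the literature on the Lavrentiev phenomenon.
Gaps caused by degenerate coefficients go back to Zhikov~\cite{Zh}, and examples with fractal contact sets were built in~\cite{BDS}.
The closest work is that of Balci~\cite{Bal} on nonlocal double phase energies, whose conditions were shown to be sharp in~\cite{DJM}.
From~\cite{Bal} we take the use of a weight that couples only points on the same side of a contact set, combined with a telescoping sum of averages.
These papers treat continuum energies of positive order.
Our endpoint $\kappa=1$ corresponds to order zero and requires a different construction.

Discrete approximations of nonlocal energies are studied in~\cite{CKK}, where density of Lipschitz functions enters as a hypothesis, and in~\cite{FH} for ergodic weights.
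The principle that small inclusions matter once their total capacity is of order one is familiar from perforated domains~\cite{CM} and the Neumann sieve; see, e.g.,~\cite{ABZ}. It explains the last three rows of the table.
The local continuum limit of the Hu--Cai model on nearest-neighbor grids is derived in~\cite{HKM}.

Section~\ref{sec:notation} fixes the notation and Section~\ref{sec:main} states the results.
Section~\ref{sec:dual} reduces the problem to the pressure.
The three theorems are proved in Sections~\ref{sec:conv}, \ref{sec:counter} and~\ref{sec:range}, and the Appendix collects three elementary lemmas.

\section{Notation}\label{sec:notation}

We fix $d\ge1$ and $\gamma>1$, and set
\[
   p:=\frac{2\gamma}{\gamma-1}>2,\qquad p':=\frac{2\gamma}{\gamma+1},\qquad\mbox{so that}\quad p-1=\kappa d,\quad (p-2)\gamma=p.
\]
Let $\Omega:=[0,1)^d$. Dyadic cubes are half-open subsets of $\Omega$, and integrals without a domain are taken over $\Omega$ or $\OO$.
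The index $N$ runs through the large values of $2^{dn}$, $n\in\N$, and $h:=2^{-n}$.
The dyadic cubes $\Omega^N_1,\dots,\Omega^N_N$ of side $h$ are called \emph{cells}, and their centers are $x_1,\dots,x_N$.
We identify the vertex $i$ with the cell $\Omega_i^N$.

We write $X^N$ for the space of functions that are constant on cells, and $\ZN$ for the operator of averaging over cells, or over the blocks $\Omega^N_i\times\Omega^N_j$.
The space $L^2_0(\Omega)$ consists of the square-integrable functions with zero mean, and $L^q_+(\OO)$ of the symmetric nonnegative functions in $L^q(\OO)$.
Further, $\chi_U$ is the characteristic function of $U$, $\avg{U}$ is the mean of $\varphi$ over $U$, and $\dd\varphi(x,y):=\varphi(y)-\varphi(x)$.

All graphs are simple. The lengths are normalized to be at most one,
\[
   \ell(x,y):=\frac{|x-y|}{\sqrt d},\qquad \L^N_{ij}:=\ell(x_i,x_j),
\]
and $w^N$, $\ell^N$ are the functions equal to $W^N_{ij}$, $\L^N_{ij}$ on $\Omega^N_i\times\Omega^N_j$.
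Then $\ell^N\to\ell$ uniformly, and
\begin{equation}\label{eq:ell}
   \ell\le(1+\sqrt d)\,\ell^N\qquad\mbox{on }\Omega^N_i\times\Omega^N_j,\quad i\ne j.
\end{equation}

A \emph{weight} is a symmetric measurable function $a\ge0$ on $\OO$ that is finite almost everywhere.
Given $\sigma\in L^2_0(\Omega)$, we define
\[
   \E_a[\varphi]:=\iint a\,|\dd\varphi|^p,\qquad
   \D_a[\varphi]:=2\int\sigma\varphi-\frac1p\E_a[\varphi],\qquad
   \mm(a):=\sup_{\varphi\in L^2(\Omega)}\D_a[\varphi].
\]
Both functionals are unchanged when a constant is added to $\varphi$.

\section{Assumptions and main results}\label{sec:main}

The sources are $S_i^N:=\int_{\Omega^N_i}\sigma$ with $\sigma\in L^2_0(\Omega)$.
A sequence of graphs $\{\GG^N\}$ is \emph{admissible with limit $w$} if, for some $\lambda>0$ and all large $N$,
\begin{equation}\label{ass:A1}
   \sum_{i,j=1}^N W^N_{ij}(z_i-z_j)^2\ge\lambda N\sum_{i=1}^N z_i^2\qquad\mbox{whenever }\sum_{i=1}^Nz_i=0,
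\end{equation}
and if
\begin{equation}\label{ass:A2}
   w^N\to w\qquad\mbox{in }L^1(\OO).
\end{equation}
We then also call the graphon $w$ admissible. It takes values in $\{0,1\}$.
It is a \emph{step graphon} if it is constant on the products of dyadic cubes of some fixed side.

For $b\in L^1_+(\OO)$, the limiting energy of~\cite{AH2} is
\[
   \G[b]:=\sup_{\varphi\in L^\infty(\Omega)}\Big\{2\int\sigma\varphi-\frac12\iint b\,(\dd\varphi)^2w\Big\}+\frac1{2\gamma}\iint b^\gamma\ell^{\gamma+1}w.
\]
The functional $\G^N$ is given by the same formula with $X^N,\ell^N,w^N$ in place of $L^\infty(\Omega),\ell,w$.
On kernels that are constant on blocks it equals $F^N$, by~\cite[Lemmas~5.1 and~5.2]{AH2}.

Interleaving binary digits identifies $\Omega$ with $[0,1]$ as a measure space and turns the cells into intervals of length $1/N$.
Our assumptions then become a special case of those in~\cite{AH2}, whose proofs are unaffected by restricting $N$ to a subsequence.
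Thus, by~\cite[Theorem~3.1]{AH2}, $\G^N$ converges to $\G$ in the sense of Mosco in $L^\gamma(\OO)$, and the $\Gamma$-$\liminf$ inequality holds along weakly convergent sequences in $L^1(\OO)$.

We are interested in
\[
   m^N:=\inf_{L^1_+(\OO)}\G^N,\qquad m:=\inf_{L^1_+(\OO)}\G.
\]
Lemma~\ref{lem:dual} shows that $m^N=\min F^N$, and that $\G^N$ has exactly one minimizer $b^N_*$ that vanishes outside the edges.
It also provides a kernel $b_*$, vanishing on $\{w=0\}$, to which every minimizing sequence of $\G$ converges in measure on $\{w=1\}$.

An edge $\{i,j\}$ of $\GG^N$ is \emph{spurious} if the mean of $w$ over $\Omega^N_i\times\Omega^N_j$ is less than $7/8$.
The number $s_N$ of spurious edges satisfies $s_N\le4N^2\|w^N-w\|_{L^1}=o(N^2)$.
For $\kappa>1$ we set
\[
   R_N:=\begin{cases}N^{2-\kappa}&\mbox{if }1<\kappa<2,\\ (\log N)^{2d}&\mbox{if }\kappa=2,\\ 1&\mbox{if }\kappa>2.\end{cases}
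\]
A sequence $\{e_N\}$ of nonnegative integers is \emph{subcritical} if
\[
   \kappa<1,\qquad\mbox{or}\quad\kappa=1\mbox{ and }e_N=O(N),\qquad\mbox{or}\quad\kappa>1\mbox{ and }e_N=o(R_N).
\]

\begin{theorem}\label{thm:conv}
Let $\sigma\in L^2_0(\Omega)$, let $\{\GG^N\}$ be admissible, and assume that $\{s_N\}$ is subcritical. Then $m^N\to m$, and
\begin{equation}\label{eq:strong}
   (\ell^N)^{\frac{\gamma+1}\gamma}\,b_*^N\to\ell^{\frac{\gamma+1}\gamma}\,b_*\qquad\mbox{strongly in }L^\gamma(\OO).
\end{equation}
\end{theorem}

Our main result states that no weaker bound on $s_N$ suffices.

\begin{theorem}\label{thm:counter}
Let $K>1$, and let $\{e_N\}$ be a sequence of nonnegative integers that is not subcritical; in particular, $\kappa\ge1$.
\begin{enumerate}[label={\rm(\roman*)}]
\item For every nonzero $\sigma\in L^2_0(\Omega)$ there is an admissible sequence with $s_N\le e_N$ and
\begin{equation}\label{eq:gap}
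   \liminf_{N\to\infty}m^N\le\frac mK<m.
\end{equation}
\item For every $\rho>0$ there are a smooth $\sigma\in L^2_0(\Omega)$ and an admissible sequence with $s_N\le e_N$ that satisfies \eqref{eq:gap}, and in which every pair with $\L^N_{ij}\ge\rho$ is an edge.
\end{enumerate}
In both cases, deleting the spurious edges leaves an admissible sequence with the same limit, whose minimal energies converge to $m$.
If $\kappa>1$ and $\liminf e_N/R_N>0$, then \eqref{eq:gap} can be achieved with $\limsup$ in place of $\liminf$.
If $\kappa>1+1/d$, then $w$ can be taken to be a step graphon.
\end{theorem}

For $\gamma<(2d+1)/(2d-1)$ we may take $e_N=1$. One additional edge then divides the optimal cost of a dense network by an arbitrarily large constant.
Part (ii) shows that the failure is not caused by poor connectivity, since the minimum degree can exceed $(1-\eps)N$ for any $\eps>0$.
Along a subsequence realizing \eqref{eq:gap}, the minimizers $b^N_*$ do not converge to $b_*$ even in measure, by Lemma~\ref{lem:minimizers}.
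By the $\Gamma$-$\liminf$ inequality, no further subsequence converges weakly in $L^1(\OO)$.

To describe all possible limits, we introduce the weights
\[
   a:=w\,\ell^{1-p},\qquad a^N:=w^N(\ell^N)^{1-p},
\]
with $a^N:=0$ on the diagonal blocks. We abbreviate $\E:=\E_a$, $\D:=\D_a$, $\E^N:=\E_{a^N}$ and $\D^N:=\D_{a^N}$.
The energies for $w\equiv1$ and for the complete graph are denoted by $\Ebar$ and $\Ebar{}^N$.
We shall see that $m=\mm(a)$, and we define
\[
   \mLip:=\sup\big\{\D[\varphi]:\ \varphi\mbox{ is Lipschitz on }\Omega\big\}.
\]

\begin{theorem}\label{thm:range}
The following statements hold.
\begin{enumerate}[label={\rm(\roman*)}]
\item Let $w$ be admissible and $\sigma\in L^2_0(\Omega)$. For every admissible sequence with limit $w$, all accumulation points of $\{m^N\}$ lie in $[\mLip,m]$. Every number in this interval equals $\lim m^N$ for some such sequence.
\item We have $\mLip=m$ for all admissible $w$ and all $\sigma\in L^2_0(\Omega)$ if and only if $\kappa<1$, that is, $d\ge2$ and $\gamma>\frac{d+1}{d-1}$.
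\item We have $\mLip=m$ for all admissible step graphons and all $\sigma\in L^2_0(\Omega)$ if and only if $\kappa\le1+1/d$, that is, $\gamma\ge\frac{d+2}d$.
\end{enumerate}
\end{theorem}

\section{The dual formulation of the minimal energy}\label{sec:dual}

Assumption \eqref{ass:A1} says that $\iint w^N(\dd\varphi)^2\ge\lambda\|\varphi\|_{L^2}^2$ on $X^N\cap L^2_0(\Omega)$.
Applying this to $\ZN[\varphi]$ for bounded $\varphi$, passing to the limit and using density, we get the same inequality for $w$ on $L^2_0(\Omega)$.
Since $\ell,\ell^N\le1$ and $p>2$, Jensen's inequality shows that
\begin{equation}\label{eq:coercive}
   \E_{\tilde a}[\varphi]^{1/p}\ge\sqrt\lambda\,\Norm{\varphi}_{L^2}\qquad\mbox{for all }\varphi\in X\cap L^2_0(\Omega)
\end{equation}
holds for $(\tilde a,X)=(a^N,X^N)$. It also holds for $X=L^2(\Omega)$ and any weight $\tilde a\ge w$.

\begin{lemma}\label{lem:max}
Let $X$ be $L^2(\Omega)$ or one of the spaces $X^N$, and let the weight $\tilde a$ satisfy \eqref{eq:coercive}.
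Then $\D_{\tilde a}$ has a unique maximizer $v$ in $X\cap L^2_0(\Omega)$, and
\begin{equation}\label{eq:max}
   \D_{\tilde a}[v]=\frac1{p'}\E_{\tilde a}[v],\qquad \E_{\tilde a}[v]+\Norm{v}_{L^2}\le C(\lambda,p,\sigma).
\end{equation}
The supremum over bounded functions in $X$ has the same value.

If $(a_j,X_j)$ are such pairs with a common $\lambda$, and $a_j$ converges in measure to a weight $a_\infty$, then
\begin{equation}\label{eq:usc}
   \limsup_{j\to\infty}\,\max_{X_j}\D_{a_j}\le\mm(a_\infty).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:coercive} and Fatou's lemma, $-\D_{\tilde a}$ is coercive and lower semicontinuous on $X\cap L^2_0(\Omega)$, and strictly convex on its domain.
This gives existence and uniqueness.
Differentiating $\D_{\tilde a}[tv]$ at $t=1$ yields $\E_{\tilde a}[v]=2\int\sigma v$, and \eqref{eq:max} follows with \eqref{eq:coercive}.
The truncations of $v$ converge in $L^2(\Omega)$ and do not have larger energy, so bounded functions suffice.

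For \eqref{eq:usc}, pass to a subsequence that realizes the upper limit and along which the maximizers $v_j$ converge weakly in $L^2(\Omega)$ to some $v_\infty$.
Lemma~\ref{lem:weak} gives $\limsup\D_{a_j}[v_j]\le\D_{a_\infty}[v_\infty]$.
\end{proof}

From now on, $u\in L^2_0(\Omega)$ and $u^N\in X^N\cap L^2_0(\Omega)$ denote the maximizers of $\D$ and $\D^N$.

\begin{lemma}\label{lem:dual}
We have $m^N=\D^N[u^N]$ and $m=\D[u]$.
The unique minimizer of $\G^N$ that vanishes on $\{w^N=0\}$ is $b^N_*:=|\dd u^N|^{p-2}a^N$.
Every minimizing sequence of $\G$ converges in measure on $\{w=1\}$ to $b_*:=|\dd u|^{p-2}a$.
\end{lemma}

\begin{proof}
By Young's inequality,
\[
   Y(b,t):=\frac1{2\gamma}b^\gamma\ell^{\gamma+1}+\frac1p|t|^p\ell^{1-p}-\frac12bt^2\ge0\qquad\mbox{for }b\ge0,\ t\in\R.
\]
The function $Y(\cdot,t)$ is strictly convex and vanishes only at $b=|t|^{p-2}\ell^{1-p}$.
For bounded $\varphi$ with $\E[\varphi]<\infty$, the definition of $\G$ gives $\G[b]\ge\D[\varphi]+\iint Y(b,\dd\varphi)\,w$.
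We insert the truncations of $u$ and use Fatou's lemma to obtain
\begin{equation}\label{eq:young}
   \G[b]\ge\D[u]+\iint Y(b,\dd u)\,w\qquad\mbox{for all }b\in L^1_+(\OO).
\end{equation}

For the opposite bound, let $0<\tau<1$ and $a_\tau:=w\max\{\ell,\tau\}^{1-p}$.
Let $v$ maximize $\D_{a_\tau}$, and put $b_\tau:=|\dd v|^{p-2}a_\tau$.
Since $a_\tau$ is bounded, $b_\tau\in L^\gamma_+(\OO)$, and the Euler--Lagrange equation $2\int\sigma\varphi=\iint b_\tau\dd v\,\dd\varphi$ holds for all bounded $\varphi$. Hence
\[
   2\int\sigma\varphi-\frac12\iint b_\tau(\dd\varphi)^2\le\frac12\iint b_\tau(\dd v)^2=\frac12\E_{a_\tau}[v].
\]
Moreover, $b_\tau^\gamma\ell^{\gamma+1}\le a_\tau|\dd v|^p$. As $\frac12+\frac1{2\gamma}=\frac1{p'}$, we conclude that $m\le\G[b_\tau]\le\mm(a_\tau)$.
Letting $\tau\to0$ and using \eqref{eq:usc} gives $m\le\D[u]$.

Thus $m=\D[u]$. By \eqref{eq:young}, $Y(b_j,\dd u)\,w\to0$ in $L^1$ along any minimizing sequence $\{b_j\}$, which implies the convergence in measure.
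The same two computations apply to $\G^N$, with test functions in $X^N$ and with $a^N$ in place of $a_\tau$. They prove the discrete statements.
\end{proof}

Optimizing over the multiples of a test function, we may rewrite the result as
\begin{equation}\label{eq:norms}
   m=\frac{(2[\sigma])^{p'}}{p'},\qquad m^N=\frac{(2[\sigma]_N)^{p'}}{p'},
\end{equation}
where
\[
   [\sigma]:=\sup_{\varphi\in L^2(\Omega),\ \E[\varphi]\le1}\int\sigma\varphi,\qquad
   [\sigma]_N:=\sup_{\varphi\in X^N,\ \E^N[\varphi]\le1}\int\sigma\varphi .
\]
By \eqref{eq:coercive}, both seminorms are at most $\lambda^{-1/2}\|\sigma\|_{L^2}$.

\begin{lemma}\label{lem:minimizers}
Every admissible sequence satisfies $\limsup m^N\le m$.
Along any subsequence, the following are equivalent: $m^N\to m$; the convergence \eqref{eq:strong}; and $b^N_*\to b_*$ in measure.
\end{lemma}

\begin{proof}
The first claim is \eqref{eq:usc}.
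Set $g^N:=(a^N)^{1/p}\dd u^N$ and $g:=a^{1/p}\dd u$. Then
\[
   (\ell^N)^{\frac{\gamma+1}\gamma}b^N_*=|g^N|^{p-2},\qquad \ell^{\frac{\gamma+1}\gamma}b_*=|g|^{p-2},\qquad
   \|g^N\|_{L^p}^p=p'm^N,\qquad \|g\|^p_{L^p}=p'm.
\]
If $m^N\to m$, the proof of \eqref{eq:usc} shows that every weak accumulation point of $\{u^N\}$ maximizes $\D$.
Hence $u^N\rightharpoonup u$ in $L^2$, and $g^N\rightharpoonup g$ in $L^p$ by Lemma~\ref{lem:weak}.
The norms converge as well, so $g^N\to g$ in $L^p$, which gives \eqref{eq:strong}.
Next, \eqref{eq:strong} implies $b^N_*\to b_*$ in measure, because $\ell>0$ almost everywhere.
Finally, convergence in measure gives $\|g\|_{L^p}\le\liminf\|g^N\|_{L^p}$ by Fatou's lemma, that is, $m\le\liminf m^N$.
\end{proof}

\section{Proof of convergence in the subcritical case}\label{sec:conv}

We write $\E^N=\E^N_{\rm reg}+\E^N_{\rm sp}$, where the second term collects the spurious edges.

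\begin{lemma}\label{lem:median}
Let $\varphi\in L^\infty(\Omega)$ with $\E[\varphi]<\infty$, and let $\varphi^N\in X^N$ be equal on each cell to a median of $\varphi$ on that cell.
Then $\|\varphi^N\|_{L^\infty}\le\|\varphi\|_{L^\infty}$, $\varphi^N\to\varphi$ in $L^q(\Omega)$ for all $q<\infty$, and
\[
   \limsup_{N\to\infty}\E^N_{\rm reg}[\varphi^N]\le\E[\varphi].
\]
\end{lemma}

\begin{proof}
The uniform bound is clear. Medians minimize the $L^1$ distance to constants, so $\|\varphi^N-\varphi\|_{L^1}\le\|\ZN[\varphi]-\varphi\|_{L^1}\to0$, and the convergence in $L^q$ follows.
In particular, $f^N:=a^N|\dd\varphi^N|^p$ converges in measure to $f:=a|\dd\varphi|^p\in L^1(\OO)$.

Let $\{i,j\}$ be an edge that is not spurious, with medians $\varphi_i\le\varphi_j$.
The set where $\varphi(x)\le\varphi_i$ and $\varphi(y)\ge\varphi_j$ fills at least $1/4$ of the block $\Omega^N_i\times\Omega^N_j$, while $\{w=0\}$ fills at most $1/8$ of it.
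So on at least $1/8$ of the block we have both $w=1$ and $|\dd\varphi|\ge|\varphi_j-\varphi_i|$.
With \eqref{eq:ell}, this gives $f^N\le C\ZN[f]$ on the block, where $C\ge1$ depends only on $d$ and $p$.
Since $\ZN[f]\to f$ in $L^1$, Vitali's theorem yields
\[
   \E^N_{\rm reg}[\varphi^N]\le\iint\min\{f^N,C\ZN[f]\}\to\iint f. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:capacity}
Let $\kappa>1$ and $s_N=o(R_N)$. Then there are $\eta^N\in X^N$ with $0\le\eta^N\le1$, equal to $1$ at both endpoints of every spurious edge, such that $\Ebar{}^N[\eta^N]+\|\eta^N\|_{L^1}\to0$.
\end{lemma}

\begin{proof}
If $\kappa>2$, then $s_N=0$ for large $N$, and we take $\eta^N=0$.
Otherwise we construct, for each vertex $i$, a function $\eta_i\in X^N$ with values in $[0,1]$ such that $\eta_i=1$ on $\Omega^N_i$ and
\begin{equation}\label{eq:cap}
   \Ebar{}^N[\eta_i]+\Norm{\eta_i}_{L^1}\le C/R_N.
\end{equation}
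If $1<\kappa<2$, the characteristic function of $\Omega^N_i$ works. Its integral is $1/N$, and its energy is at most
\[
   CN^{-2}\sum_{z\in\Z^d\setminus\{0\}}|hz|^{-\kappa d}\le CN^{\kappa-2}.
\]
If $\kappa=2$, then $p=2d+1$. We take $\eta_i:=\ZN[\zeta_\eps(\cdot-x_i)]$, with $\zeta_\eps$ from Lemma~\ref{lem:log} and $\eps=\sqrt d\,h$.
Its integral is at most $CN^{-1/2}$.
By Jensen's inequality and \eqref{eq:ell}, its energy is at most $C\Ebar[\zeta_\eps(\cdot-x_i)]\le C(\log N)^{-2d}$.

Let $\eta^N$ be the maximum of the $\eta_i$ over the at most $2s_N$ endpoints of spurious edges, or zero if there are none.
Then $\eta^N\le\sum\eta_i$ and $|\dd\eta^N|^p\le\sum|\dd\eta_i|^p$, so the claim follows from \eqref{eq:cap}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
By the results of Section~\ref{sec:dual}, it suffices to prove $\liminf m^N\ge\D[\varphi]$ for every bounded $\varphi$ with $\E[\varphi]<\infty$.
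For this we need $\psi^N\in X^N$ with $\psi^N\to\varphi$ in $L^2(\Omega)$ and $\limsup\E^N[\psi^N]\le\E[\varphi]$.
Let $\varphi^N$ be as in Lemma~\ref{lem:median}.

If $\kappa<1$, then $a^N\le C\ell^{-\kappa d}\in L^1(\OO)$, and $\psi^N:=\varphi^N$ works by dominated convergence.

If $\kappa=1$, we again take $\psi^N:=\varphi^N$.
Fix $T\ge1$ and split the spurious edges according to whether $|x_i-x_j|>Th$ or not. Since $h^{-d}=N$,
\[
   \E^N_{\rm sp}[\varphi^N]\le C\Norm{\varphi}_{L^\infty}^p\frac{s_N}{NT^d}
   +C\sum_{z\in\Z^d,\ |z|\le T}\ \int_{\Omega\cap(\Omega-hz)}|\varphi^N(x+hz)-\varphi^N(x)|^p\,\d x.
\]
The finite sum tends to zero, because $\varphi^N\to\varphi$ in $L^p$ and translations are continuous in $L^p$.
As $s_N=O(N)$ and $T$ is arbitrary, $\E^N_{\rm sp}[\varphi^N]\to0$.

If $\kappa>1$, we take $\psi^N:=(1-\eta^N)\varphi^N$ with $\eta^N$ from Lemma~\ref{lem:capacity}.
Then $\psi^N\to\varphi$ in $L^2(\Omega)$ and $\E^N_{\rm sp}[\psi^N]=0$.
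Moreover, $|\dd\psi^N|\le|\dd\varphi^N|+\|\varphi\|_{L^\infty}|\dd\eta^N|$, so
\[
   \E^N[\psi^N]^{1/p}\le\E^N_{\rm reg}[\varphi^N]^{1/p}+\Norm{\varphi}_{L^\infty}\Ebar{}^N[\eta^N]^{1/p}\le\E[\varphi]^{1/p}+o(1). \qedhere
\]
\end{proof}

\section{Construction of the counterexamples}\label{sec:counter}

The basic estimate compares averages across many parallel connections.

\begin{lemma}\label{lem:parallel}
Let $t>0$ and $\Lambda\ge1$. For $i=1,\dots,M$, let $U_i$ and $V_i$ be unions of cells with
\[
   \operatorname{diam}(U_i\cup V_i)\le\Lambda t,\qquad |U_i|,|V_i|\ge t^d/\Lambda,
\]
such that each cell in $U_i$ is joined to each different cell in $V_i$.
Assume that the sets $U_i\times V_i$ are pairwise disjoint, and let $\Sigma$ be their union. Then, for all $\varphi\in X^N$,
\[
   \Big|\frac1M\sum_{i=1}^M\big(\avg{U_i}-\avg{V_i}\big)\Big|^p\le\Lambda^{p+1}\,\frac{t^{(\kappa-2)d}}M\iint_\Sigma a^N|\dd\varphi|^p.
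\]
\end{lemma}

\begin{proof}
By Jensen's inequality, the left-hand side is at most $\Lambda^2t^{-2d}M^{-1}\iint_\Sigma|\dd\varphi|^p$.
On the diagonal blocks $\dd\varphi=0$, and on the rest of $\Sigma$ we have $a^N\ge(\Lambda t)^{-\kappa d}$.
\end{proof}

The next lemma is the core of the construction. It is essential that $C_0$ does not depend on $Q_0$.

\begin{lemma}\label{lem:bridges}
Assume that $\{e_N\}$ is not subcritical. Then there is a constant $C_0$ such that, for every dyadic cube $Q_0$, one can find
\begin{itemize}
\item disjoint sets $A,A'\subset Q_0$, each a countable union of dyadic cubes, which cover $Q_0$ up to a null set;
\item nonempty sets $A_0\subset A$ and $A_0'\subset A'$, and an infinite set $\mathcal N$ of indices $N$ for which $A_0$ and $A'_0$ are unions of cells;
\item for $N\in\mathcal N$, a set of \emph{bridges}, each joining a cell in $A$ to a cell in $A'$, whose number is at most $e_N$ and is $o(N^2)$,
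\end{itemize}
with the following property. If $N\in\mathcal N$ and $\GG^N$ contains the bridges, all pairs of cells in $A$ and all pairs of cells in $A'$, then
\begin{equation}\label{eq:bridge}
   \big|\avg{A_0}-\avg{A_0'}\big|\le C_0\,\E^N[\varphi]^{1/p}\qquad\mbox{for all }\varphi\in X^N.
\end{equation}
If $\kappa>1$ and $\liminf e_N/R_N>0$, then $\mathcal N$ contains all large $N$.
If $\kappa>1+1/d$, then $A$ and $A'$ are the two halves of $Q_0$.
\end{lemma}

\begin{proof}
We may assume $\E^N[\varphi]\le1$. The constants $C$ below depend only on $d$, $\gamma$ and $\{e_N\}$.

\smallskip
\emph{Step 1: the sets for $1<\kappa\le2$.}
We construct families $\mathcal F_k$, $k\ge0$, of pairs $(U,U')$ of dyadic cubes $U\subset A$, $U'\subset A'$ that share a face and have side $t_k:=2^{-rk}t_0$.
The integer $r\ge1$ and the dyadic length $t_0$ are chosen below.
The cubes within one family will be disjoint.
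Each pair in $\mathcal F_{k+1}$ will have one parent in $\mathcal F_k$, at distance at most $2^r\sqrt d\,t_k$, and each parent will have exactly $J$ children.

If $\kappa>1+1/d$, bisect $Q_0$ into $A$ and $A'$ by a coordinate hyperplane.
Let $\mathcal F_k$ consist of all pairs of dyadic cubes of side $t_k$ in $Q_0$ that share a face on this hyperplane. Parents are defined by inclusion.
Here $J=2^{r(d-1)}$, and $\#\mathcal F_0$ is proportional to $t_0^{1-d}$.

If $\kappa\le1+1/d$, let $\mathcal T_0$ consist of all dyadic cubes of side $2^rt_0$ in $Q_0$.
Given $\mathcal T_k$, divide each of its cubes into $2^{rd}$ cubes of side $t_k$.
Two of these that share a face form a pair in $\mathcal F_k$. The other $J=2^{rd}-2$ belong to $\mathcal T_{k+1}$, and the pairs formed in them at the next stage are the children of this pair.
Let $A$ be the union of all cubes $U$, and $A'$ the union of all cubes $U'$.
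The volume covered by $\mathcal T_k$ decays geometrically, so $A\cup A'$ has full measure in $Q_0$.
Here $\#\mathcal F_0$ is proportional to $t_0^{-d}$.

We have $(2-\kappa)d<d-1$ in the first case and $(2-\kappa)d<d$ in the second.
So in both cases we can fix $r=r(d,\gamma)$ with $J\ge2^{1+r(2-\kappa)d}$, and then $t_0$ so small that $\#\mathcal F_0\ge t_0^{(\kappa-2)d}$. This gives
\begin{equation}\label{eq:Mk}
   M_k:=\#\mathcal F_k=J^kM_0\ge2^k\,t_k^{(\kappa-2)d}.
\end{equation}
Let $A_k$ and $A'_k$ be the unions of the cubes $U$ and $U'$, respectively, over $(U,U')\in\mathcal F_k$.
We apply Lemma~\ref{lem:parallel} with $t=t_k$ to the $M_{k+1}$ couples formed by the first cube of a parent and the first cube of its child, and then likewise to the second cubes.
Each parent occurs exactly $J$ times, so \eqref{eq:Mk} yields
\begin{equation}\label{eq:generation}
   \big|\avg{A_k}-\avg{A_{k+1}}\big|+\big|\avg{A'_k}-\avg{A'_{k+1}}\big|\le C2^{-k/p}\qquad\mbox{if }t_{k+1}\ge h.
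\end{equation}

Choose $c\in(0,1]$ such that $e_N\ge cR_N$ for infinitely many $N$, and for all large $N$ if $\liminf e_N/R_N>0$.
Let $\mathcal N$ consist of the sufficiently large such $N$.
For $N\in\mathcal N$, let $j$ be the largest index with $M_j\le cR_N$. Then
\begin{equation}\label{eq:j}
   R_N/C\le M_j\le\min\{e_N,R_N\},\qquad t_j\ge h.
\end{equation}
Only the last inequality needs proof. For $\kappa<2$ it follows from $t_j^{(\kappa-2)d}\le M_j\le h^{(\kappa-2)d}$.
For $\kappa=2$ we have $2^j\le(\log N)^{2d}$, so $t_j\ge t_0(\log N)^{-2dr}\ge h$ for large $N$.

\smallskip
\emph{Step 2: the sets for $\kappa>2$.}
Let $A,A'$ be the halves of $Q_0$, and let $\mathcal F_0$ consist of a single pair $(A_0,A_0')$ of dyadic cubes of equal side $t_0$ that share a face on the dividing hyperplane.
Let $\mathcal N$ consist of the large $N$ with $e_N\ge1$. Then \eqref{eq:j} holds with $j=0$ and $M_0=1$.

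\smallskip
\emph{Step 3: the bridges for $\kappa>1$.}
For each $(U,U')\in\mathcal F_j$, choose cells $V_0\subset U$ and $V_0'\subset U'$ that share a face, and join them by a bridge.
By \eqref{eq:j}, the number of bridges is as required.
Let $\alpha$ and $\alpha'$ be the means of $\varphi$ over all the cells $V_0$ and all the cells $V_0'$, respectively.
Lemma~\ref{lem:parallel} with $t=h$ gives
\[
   |\alpha-\alpha'|^p\le CN^{2-\kappa}/M_j\le CR_N/M_j\le C.
\]

Write $t_j=2^qh$, where $0\le q\le n$.
For $1\le\nu\le q$, let $V_\nu$ be the dyadic cube of side $2^\nu h$ containing $V_0$, with the one of side $2^{\nu-1}h$ containing $V_0$ removed. Set $V_{q+1}:=U$.
For each $\nu=0,\dots,q$ we apply Lemma~\ref{lem:parallel}, with $t=2^\nu h$, to the $M_j$ couples $(V_\nu,V_{\nu+1})$.
The sets $\Sigma$ for different $\nu$ are disjoint, because $V_0,\dots,V_q$ partition $U$.
Summing the $p$-th roots of these estimates and using H\"older's inequality, with $p-1=\kappa d$, we obtain
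\[
   \big|\alpha-\avg{A_j}\big|^p\le\frac C{M_j}\Big(\sum_{\nu=0}^n(2^\nu h)^{\frac{\kappa-2}\kappa}\Big)^{\kappa d}\le\frac{CR_N}{M_j}\le C.
\]
Indeed, the sum is at most $Ch^{(\kappa-2)/\kappa}$ if $\kappa<2$, equals $n+1$ if $\kappa=2$, and is bounded if $\kappa>2$.
The same bound holds for $\alpha'-\avg{A'_j}$.
Adding \eqref{eq:generation} over $k<j$ proves \eqref{eq:bridge}.

\smallskip
\emph{Step 4: the case $\kappa=1$.}
Now $d\ge2$ and $e_N/N$ is unbounded.
Passing to a smaller scale no longer improves the estimate of Lemma~\ref{lem:parallel}, so we use many scales in parallel.

We construct sets $T_k$, each a union of dyadic cubes of side $t_k$, starting from $T_0:=Q_0$ and its side $t_0$.
Given $T_k$, put $q_k:=\lceil2^k/|T_k|\rceil$, and choose a dyadic length $t_{k+1}$ such that
\begin{equation}\label{eq:scales}
   2^{q_k+1}t_{k+1}\le t_k,\qquad e_{N_k}\ge2^{d(q_k+1)}N_k\quad\mbox{for }N_k:=t_{k+1}^{-d}.
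\end{equation}
Divide each dyadic cube of side $2t_{k+1}$ in $T_k$ into $2^d$ cubes of side $t_{k+1}$.
Assign one of them to $A_k$, one to $A'_k$, and the others to $T_{k+1}$.
Then $|T_{k+1}|=(1-2^{1-d})|T_k|$, so $A:=\bigcup A_k$ and $A':=\bigcup A'_k$ cover $Q_0$ up to a null set.

Let $\mathcal P_k$ be the family of dyadic cubes $Q\subset T_k$ with side $2^\nu t_{k+1}$, $1\le\nu\le q_k$.
For $Q\in\mathcal P_k$, let $\hat Q$ be its mirror image within its dyadic parent, reflected in the first coordinate.
By \eqref{eq:scales}, the map $Q\mapsto\hat Q$ permutes the cubes of each given side in $\mathcal P_k$.
The sets $Q\times\hat Q$ are pairwise disjoint, since the parent of $Q$ is the smallest dyadic cube containing both $x\in Q$ and $y\in\hat Q$.

Let $U,V\in\{A_k,A'_k,A_{k+1},A'_{k+1}\}$.
Each of these sets occupies a fraction of $Q\in\mathcal P_k$ that is independent of $Q$ and at least $2^{-d-1}$.
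Suppose that, for all $Q\in\mathcal P_k$, the sets $Q\cap U$ and $\hat Q\cap V$ are unions of cells and are completely joined to each other.
For each of the $q_k$ sides $t$, Lemma~\ref{lem:parallel} applies to these couples with $M=|T_k|t^{-d}$, so that $t^{(\kappa-2)d}/M=1/|T_k|$.
The left-hand side is the same for all $t$, and the sets $\Sigma$ are disjoint. Averaging over $t$ therefore gives
\begin{equation}\label{eq:manyscales}
   \big|\avg{U}-\avg{V}\big|^p\le\frac C{q_k|T_k|}\le C2^{-k}.
\end{equation}

Let $\mathcal N:=\{N_j:j\ge0\}$. For $N=N_j$, the sets $A_k$ and $A'_k$ with $k\le j$ are unions of cells.
As bridges we take all pairs consisting of a cell in $Q\cap A_j$ and a cell in $\hat Q\cap A'_j$, for $Q\in\mathcal P_j$.
Both ends of a bridge lie in one dyadic cube of side $2^{q_j+1}h$.
By \eqref{eq:scales}, the number of bridges is thus at most
\[
   2^{d(q_j+1)}N\le\min\{e_N,\,t_j^dN^2\}.
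\]
Estimate \eqref{eq:manyscales} applies to $(A_k,A_{k+1})$ and $(A'_k,A'_{k+1})$ for $k<j$, and to $(A_j,A'_j)$ with $k=j$.
Summing along the chain $A_0,\dots,A_j,A'_j,\dots,A'_0$ proves \eqref{eq:bridge}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
In both parts, the set $\{w=1\}$ will be a countable union of products of dyadic cubes, up to a null set.
It will contain $A\times A$, $A'\times A'$ and $H\times\Omega$ for some dyadic cube $H$, and it will be disjoint from $A\times A'$.

Given such a $w$, let $\GG^N_0$ join $i\ne j$ if and only if $w=1$ almost everywhere on $\Omega^N_i\times\Omega^N_j$.
These graphs satisfy \eqref{ass:A2} and have no spurious edges.
They satisfy \eqref{ass:A1} with $\lambda=|H|$, because for $z$ with zero sum
\[
   \sum_{i:\,\Omega^N_i\subset H}\ \sum_{j=1}^N(z_i-z_j)^2\ge|H|N\sum_{j=1}^Nz_j^2.
\]
By Theorem~\ref{thm:conv}, their minimal energies converge to $m$.
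Let $\GG^N$ be $\GG^N_0$ together with the bridges if $N\in\mathcal N$, and $\GG^N:=\GG^N_0$ otherwise.
This sequence is admissible with limit $w$, its spurious edges are exactly the bridges, and it satisfies \eqref{eq:bridge} for $N\in\mathcal N$.
By \eqref{eq:norms}, it remains to make $[\sigma]$ arbitrarily large while keeping $\limsup_{N\in\mathcal N}[\sigma]_N$ bounded.

\smallskip
(i) Choose a dyadic cube $P$ with $\int_P\sigma\ne0$. Necessarily $P\ne\Omega$, so there is a dyadic cube $Q_0$ disjoint from $P$ with $\int_{Q_0}|\sigma|\le\frac12|\int_P\sigma|$.
Apply Lemma~\ref{lem:bridges} to $Q_0$, and set
\[
   O_1:=P\cup A,\qquad O_2:=A'\cup\big(\Omega\setminus(P\cup Q_0)\big).
\]
Let $H\subset P$ be a small dyadic cube with a vertex at the center of $P$, and let $w$ be the characteristic function of
\[
   (O_1\times O_1)\cup(O_2\times O_2)\cup(H\times\Omega)\cup(\Omega\times H).
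\]
The distance from $H$ to $O_2$ is bounded below in terms of $P$. Hence $\E[\chi_{O_1}]\le C(P)|H|$, while $|\int_{O_1}\sigma|\ge\frac12|\int_P\sigma|$.
Consequently, $[\sigma]\to\infty$ as $|H|\to0$.

Now fix $H$, and let $N\in\mathcal N$ and $\varphi\in X^N\cap L^2_0(\Omega)$ with $\E^N[\varphi]\le1$.
Let $O^N_1$ and $O^N_2$ be the unions of the cells contained in $O_1$ and $O_2$, and let $O^N_3$ be the rest of $\Omega$, so that $|O^N_3|\to0$.
Put $\beta:=\avg{A_0}$ and $\beta':=\avg{A'_0}$.
The cells in $O^N_1$ form a clique, and $a^N\ge1$ on edges. Thus Jensen's inequality gives
\[
   \Norm{\varphi-\beta}_{L^p(O^N_1)}\le|A_0|^{-1/p},\qquad\mbox{and likewise}\qquad\Norm{\varphi-\beta'}_{L^p(O^N_2)}\le|A'_0|^{-1/p}.
\]
Moreover, $|\beta-\beta'|\le C_0$ by \eqref{eq:bridge}, and $\|\varphi-\beta\|_{L^2}\le C(H,A_0)$ by \eqref{eq:coercive}. Therefore
\[
   \int\sigma\varphi=\int\sigma(\varphi-\beta)\le\Norm{\sigma}_{L^2}\big(|A_0|^{-1/p}+|A'_0|^{-1/p}+C_0\big)+C(H,A_0)\Norm{\sigma}_{L^2(O^N_3)}.
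\]
The last term tends to zero as $N\to\infty$. Hence $\limsup_{N\in\mathcal N}[\sigma]_N$ is bounded independently of $H$, and a sufficiently small $H$ gives \eqref{eq:gap}.

\smallskip
(ii) Fix a dyadic cube $P\ne\Omega$ of side less than $\rho$.
Let $Q_0\subset P$ be a small dyadic cube with a vertex at the center of $P$, and apply Lemma~\ref{lem:bridges}.
Let $w=0$ on $A\times(P\setminus A)$ and on $(P\setminus A)\times A$, and $w=1$ elsewhere.
Any dyadic cube disjoint from $P$ serves as $H$.
For large $N$, every missing edge has both ends in $P$, and so has length less than $\rho$.

Take $\sigma_0:=\chi_{A_0}/|A_0|-\chi_{A'_0}/|A'_0|$.
By \eqref{eq:bridge}, $[\sigma_0]_N\le C_0$ for $N\in\mathcal N$.
On the other hand, $\int\sigma_0\chi_A=1$ and $\E[\chi_A]\le C(P)|Q_0|$.
We can therefore fix $Q_0$ so small that $[\sigma_0]\ge K(C_0+1)+1$.
Choose a smooth $\sigma\in L^2_0(\Omega)$ with $\|\sigma-\sigma_0\|_{L^2}\le\sqrt\lambda$.
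Then $[\sigma]_N\le C_0+1$ for $N\in\mathcal N$ and $[\sigma]\ge K(C_0+1)$, which gives \eqref{eq:gap}.

\smallskip
The last two assertions of the theorem follow from the last two assertions of Lemma~\ref{lem:bridges}.
\end{proof}

\section{The set of limits of the minimal energy}\label{sec:range}

\begin{proof}[Proof of Theorem~\ref{thm:range}(i)]
The upper bound is contained in Lemma~\ref{lem:minimizers}.
For Lipschitz $\varphi$, let $\varphi^N:=\varphi(x_i)$ on $\Omega^N_i$.
Then $a^N|\dd\varphi^N|^p\le C\ell^N\le C$, so $\D^N[\varphi^N]\to\D[\varphi]$ by dominated convergence.
Hence $\liminf m^N\ge\mLip$.

Now fix $\mu\in[\mLip,m]$ and an admissible sequence $\{\GG^N\}$ with limit $w$.
For $0<\tau\le\rho$, define $\GG^N_{\tau,\rho}$ by deleting from $\GG^N$ all edges of length less than $\rho$, and then inserting all pairs with $\tau\le\L^N_{ij}<\rho$.
Each vertex $i$ has at most $C\rho^dN$ other vertices $j$ with $\L^N_{ij}<\rho$.
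So the deletion lowers the left-hand side of \eqref{ass:A1} by at most $C\rho^dN\sum z_i^2$.
For small $\rho$, all graphs containing $\GG^N_{\rho,\rho}$ therefore satisfy \eqref{ass:A1} with $\lambda/2$.

The weights of $\GG^N_{\tau,\rho}$ are bounded by $\tau^{1-p}$ and converge in measure to
\[
   a_{\tau,\rho}:=\big(w\,\chi_{\{\ell\ge\rho\}}+\chi_{\{\tau\le\ell<\rho\}}\big)\ell^{1-p}.
\]
By \eqref{eq:usc}, and by dominated convergence for the test functions $\ZN[\varphi]$ with $\varphi$ bounded, the minimal energy of $\GG^N_{\tau,\rho}$ converges to $\mm(a_{\tau,\rho})$.

Since $a_{\rho,\rho}\le a$, we have $\mm(a_{\rho,\rho})\ge m\ge\mu$.
At the other end, $a_{0,\rho}\ge a$, and any bounded $\varphi$ with $\E_{a_{0,\rho}}[\varphi]<\infty$ has $\Ebar[\varphi]<\infty$.
For such $\varphi$, Lemma~\ref{lem:density} gives $\D_{a_{0,\rho}}[\varphi]\le\D[\varphi]\le\mLip$.
Thus $\mm(a_{0,\rho})\le\mu$, and by \eqref{eq:usc} we can fix $\tau>0$ with $\mm(a_{\tau,\rho})<\mu+\rho$.
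For large $N$, the minimal energy of $\GG^N_{\rho,\rho}$ then exceeds $\mu-\rho$, and that of $\GG^N_{\tau,\rho}$ is less than $\mu+\rho$.

We pass from the first graph to the second by inserting one edge at a time.
Let $v$ be the maximizer of the dual problem before an insertion. By \eqref{eq:max}, $\|v\|_{L^2}\le C$ uniformly.
Testing the new problem with the truncation of $v$ at height $T$ shows that the insertion lowers the minimal energy by at most
\[
   2C\Norm{\sigma}_{L^2(\{|v|>T\})}+\frac{2(2T)^p\tau^{1-p}}{pN^2}.
\]
Since $|\{|v|>T\}|\le C^2/T^2$, this is less than $\rho$ for every insertion, if we first take $T$ and then $N$ large.
The first graph in the chain with minimal energy below $\mu+\rho$ therefore has minimal energy within $\rho$ of $\mu$.

Finally, let $\rho=\rho_N$ tend to zero so slowly that this construction is available for every large $N$.
The resulting graphs satisfy \eqref{ass:A1} with $\lambda/2$ and differ from $\GG^N$ in at most $C\rho_N^dN^2$ pairs.
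They are admissible with limit $w$, and their minimal energies converge to $\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:range}(ii) and (iii)]
By part (i), $\mLip=m$ holds exactly when $m^N\to m$ for all admissible sequences with limit $w$.
Hence (ii), and the necessity in (iii), follow from Theorems~\ref{thm:conv} and~\ref{thm:counter}.

It remains to treat $\kappa d\le d+1$ and a graphon $w$ that is constant on products of the dyadic cubes $Q$ of some fixed side.
Let $\varphi$ be bounded with $\E[\varphi]<\infty$. We must show that $\D[\varphi]\le\mLip$.

To each of the finitely many hyperplanes containing a face of some $Q$, we associate the one-dimensional function $\zeta_\eps$ of Lemma~\ref{lem:log}, evaluated at the signed distance to the hyperplane. Let $\eta_\eps$ be the maximum of these functions.
We have $\ell^{1-p}\le C|x-y|^{-d-1}$. Integrating this kernel in the tangential variables gives at most $Cs^{-2}$, where $s$ is the difference of the normal coordinates.
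Lemma~\ref{lem:log} in dimension one thus yields $\Ebar[\eta_\eps]\to0$.
Also $\eta_\eps\to0$ in $L^2(\Omega)$.
As in the proof of Theorem~\ref{thm:conv}, it follows that
\[
   \liminf_{\eps\to0}\D[(1-\eta_\eps)\varphi]\ge\D[\varphi].
\]

We may therefore assume that each $\varphi\chi_Q$ has compact support in the interior of $Q$.
If $w=1$ on $Q\times Q$, then $\Ebar[\varphi\chi_Q]<\infty$ and Lemma~\ref{lem:density} applies.
If $w=0$ on $Q\times Q$, then $\E[\psi]\le C\|\psi\|^p_{L^p}$ for all $\psi$ supported in a fixed compact subset of the interior of $Q$, and we mollify $\varphi\chi_Q$.
In both cases $\varphi\chi_Q$ is a limit of Lipschitz functions in $L^2(\Omega)$ and in the seminorm $\E^{1/p}$.
Summing over $Q$ gives $\D[\varphi]\le\mLip$.
\end{proof}

\appendix
\section{Auxiliary results}

The following facts are standard, and we include their short proofs. The first is a variant of the semicontinuity argument in~\cite[Lemma~7.1]{AH2}.

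\begin{lemma}\label{lem:weak}
Let the weights $a_j$ converge in measure to a weight $a_\infty$, let $v_j\rightharpoonup v$ in $L^2(\Omega)$, and assume $\sup_j\E_{a_j}[v_j]<\infty$.
Then $a_j^{1/p}\dd v_j\rightharpoonup a_\infty^{1/p}\dd v$ in $L^p(\OO)$. In particular, $\E_{a_\infty}[v]\le\liminf\E_{a_j}[v_j]$.
\end{lemma}

\begin{proof}
Every subsequence has a further subsequence along which $a_j\to a_\infty$ almost everywhere and $a_j^{1/p}\dd v_j$ converges weakly in $L^p$ to some $g$.
By Egorov's theorem, outside a set of arbitrarily small measure $a_\infty$ is bounded and $a_j\to a_\infty$ uniformly.
Since $\dd v_j\rightharpoonup\dd v$ in $L^2(\OO)$, we get $g=a_\infty^{1/p}\dd v$ there, and hence almost everywhere.
\end{proof}

\begin{lemma}\label{lem:log}
Let $k\ge1$ be an integer with $k<p$. For $0<\eps<1/2$ and $x\in\R^k$, set
\[
   \zeta_\eps(x):=\frac{2}{|\log\eps|}\,\log_+\frac{\sqrt\eps}{\max\{|x|,\eps\}}.
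\]
Then $0\le\zeta_\eps\le1$, $\zeta_\eps=1$ for $|x|\le\eps$, $\zeta_\eps=0$ for $|x|\ge\sqrt\eps$, and
\[
   \int_{\R^k}\int_{\R^k}\frac{|\zeta_\eps(x)-\zeta_\eps(y)|^p}{|x-y|^{2k}}\,\d x\,\d y\le C|\log\eps|^{1-p}.
\]
\end{lemma}

\begin{proof}
By symmetry it suffices to integrate over $|x|\le|y|$ and $|x|<\sqrt\eps$.
There, with $r(x):=\max\{|x|,\eps\}$,
\[
   |\zeta_\eps(x)-\zeta_\eps(y)|\le\frac2{|\log\eps|}\log\Big(1+\frac{|x-y|}{r(x)}\Big).
\]
Since $p>k$, we have $\int_{\R^k}\log^p(1+|z|/r)\,|z|^{-2k}\,\d z=Cr^{-k}$ with $C<\infty$.
The integral of $r(x)^{-k}$ over $\{|x|<\sqrt\eps\}$ is at most $C|\log\eps|$, and the estimate follows.
\end{proof}

\begin{lemma}\label{lem:density}
If $\varphi\in L^\infty(\Omega)$ and $\Ebar[\varphi]<\infty$, then there are Lipschitz functions $\varphi_j$ with $\varphi_j\to\varphi$ in $L^2(\Omega)$ and $\Ebar[\varphi_j-\varphi]\to0$.
\end{lemma}

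\begin{proof}
Extend $\varphi$ by even reflections to the torus $\mathbb T:=\R^d/(2\Z)^d$, whose distance we denote by $\delta$.
The folding map $\mathbb T\to\overline\Omega$ does not increase distances and maps Lebesgue measure to $2^d$ times Lebesgue measure.
Hence $g:=\delta^{(1-p)/p}\,\dd\varphi$ belongs to $L^p(\mathbb T\times\mathbb T)$.
Mollifying $\varphi$ on $\mathbb T$ replaces $g$ by an average of its translates $g(x-z,y-z)$ over small $z$, and these averages converge to $g$ in $L^p$.
Since $\delta(x,y)=|x-y|$ on $\OO$, the restrictions of the mollifications to $\Omega$ have the required properties.
\end{proof}

\end{document}
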